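\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Hol}{Hol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Holonomy and Identifiability in Random Dot Product Graphs:\\ Elementary Proofs}
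\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A temporal network can be modelled by points that move in a latent space and connect with probabilities given by their dot products. The network determines these points only up to a common orthogonal transformation, the gauge. Can the gauge be followed through time? Dalla Riva showed that symmetric dynamics fix it along a path, but that transport around a loop can rotate it: under a commutator hypothesis for $d=2$, and a curvature-span hypothesis for general $d$, the restricted holonomy group is $\SO(d)$. We prove this without either hypothesis by writing down the loops. Two columns of the latent matrix form a complex vector, which we split into two orthogonal parts and spin in opposite directions. The argument applies at every configuration, for all $n\ge d\ge2$, and inside any prescribed neighborhood. It uses no curvature, no Lie brackets, and neither the Ambrose--Singer nor the Chow--Rashevskii theorem. We also reduce the identifiability principle to one trace identity.
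\end{abstract}

\section{Introduction}\label{sec:intro}

In a Random Dot Product Graph (RDPG)~\cite{young}, the rows of a matrix $X\in\RR^{n\times d}$ are the latent positions of $n$ nodes, and $P=XX^\top$ holds the edge probabilities. A differential equation for $X$ then gives a model of an evolving network. To learn that equation one must compare positions at different times, although each $P(t)$ specifies $X(t)$ only up to a factor in $O(d)$. The question is therefore: \textbf{to what extent can these factors be chosen consistently?}

Dalla Riva~\cite{dallariva} answers with two main results.
\begin{enumerate}
\item \textbf{Holonomy} (Section~\ref{sec:holonomy}). When $P$ runs around a contractible loop, a motion of $X$ with no instantaneous rotation can end in any rotated copy of its initial state. This is proved for $d=2$ under a commutator condition on Laplacian dynamics, and for general $d$ under a spanning condition on the curvature. For $d\ge3$, the conclusion without the spanning condition is conjectured for non-regular networks.
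\item \textbf{Identifiability} (Section~\ref{sec:ident}). A solution of $\dot X=NX$ with $N$ symmetric, viewed in a varying gauge, solves no equation of that form.
\end{enumerate}

The holonomy theorem carries most of the machinery. Its proof in~\cite{dallariva} computes Lie brackets of horizontal fields, extracts their vertical parts with a Lyapunov equation, and relates these to curvature by O'Neill's formula. The loops are then supplied by the Ambrose--Singer theorem~\cite{kn}.

The same geometry is familiar elsewhere, and we do not claim the appearance of $\SO(d)$ as a discovery. Guichardet~\cite{guichardet} used this connection to show that a molecule can reorient itself with zero angular momentum. For square matrices, Abdelgalil and Georgiou~\cite[Proposition~4]{ag24} obtain full holonomy from a bracket computation and the Chow--Rashevskii theorem. In~\cite{ag25} they construct polygonal loops at the identity matrix, using optimal transport maps and a reduction to $2\times2$ blocks. Bisson, Loiseaux and Pennec~\cite{blp} classify the holonomy of the related bundle in which the rows of $X$ have unit length.

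Our main contribution is a direct proof of the holonomy theorem, in which a one-line formula takes the place of the general existence theorems. The motion in that formula is borrowed: it is the cyclic evolution of a two-level quantum system, with the geometric phase of Aharonov and Anandan~\cite{aa}. Small circles traversed several times appear in Tanimura, Nakahara and Hayashi~\cite[Section~4.2]{tnh}, and an explicit planar construction of a similar kind appears in~\cite[Corollary~17.6]{linkages}. What we add is the observation that this one motion suffices for the whole RDPG theorem. In a gauge with orthogonal columns it can be applied to any two columns while the others stay at rest. Small circles then preserve the rank, respect the probability constraints and are contractible, all for the same reason.

For identifiability, we use the standard orthogonality of vertical and horizontal directions~\cite{massart} in place of the Lyapunov argument of~\cite{dallariva}.

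\textbf{Paper outline.}
Section~\ref{sec:gauge} gives the definitions. Sections~\ref{sec:holonomy} and~\ref{sec:ident} prove the two theorems, independently of each other. Section~\ref{sec:discussion} compares the arguments with earlier ones. Table~\ref{tab:status} matches our statements to those of~\cite{dallariva}, none of which is used in a proof.

\textbf{Notation.}
We write $\so(d)$ for the skew-symmetric $d\times d$ matrices and $\langle A,B\rangle=\tr(A^\top B)$ for the Frobenius product, with norm $\|\cdot\|_F$. On $\CC^n$ we use the Hermitian product $z^*w$ and its norm $\|\cdot\|$. The all-ones vector in $\RR^k$ is $\one_k$. Nodes are indexed by $i,j$ and columns by $\iota,\gamma$.

\textbf{Standing assumptions.}
\begin{enumerate}
\item[\textbf{(S1)}] The dimensions satisfy $n\ge d\ge2$.
\item[\textbf{(S2)}] Paths used to define holonomy are continuous and piecewise smooth.
\end{enumerate}

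\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Statement in~\cite{dallariva}} & \textbf{Proved in} & \textbf{Scope here}\\
\midrule
Theorem 3, Corollary 2, Proposition 13 & Theorem~\ref{thm:holonomy} & No span or commutator hypothesis\\
Theorem 2, holonomy claim of Proposition 11 & Theorem~\ref{thm:holonomy} & Every neighborhood of every point\\
Conjecture 1 (holonomy of the bundle) & Corollary~\ref{cor:laplacian} & Also regular networks and $n=d$\\
Theorem 4 & Theorem~\ref{thm:ident} & With an exact residual formula\\
Theorem 1 & Proposition~\ref{prop:invisible} & Same\\
\bottomrule
\end{tabular}
\caption{Correspondence between the results of the two papers.}
\label{tab:status}
\end{table}

\section{Random Dot Product Graphs and Their Gauge}\label{sec:gauge}

\subsection{Gauge freedom}

The admissible configurations and their probability matrices are
\[
\cE=\{X\in\RR^{n\times d}:\rank X=d,\ \ 0<(XX^\top)_{ij}<1\text{ for all }i,j\},
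\qquad \cB=\pi(\cE),
\]
where $\pi(X)=XX^\top$. The set $\cE$ is open in $\RR^{n\times d}$. The group $O(d)$ acts freely on it by right multiplication, and the orbits are the fibers of $\pi$. As usual, we identify $\cB$ with $\cE/O(d)$.

The following description of the velocities that leave $P$ unchanged explains the term $X\Omega$ that appears later. Neither theorem depends on it.

\begin{proposition}[Invisible Velocities]\label{prop:invisible}
If $\rank X=d$, then $ZX^\top+XZ^\top=0$ if and only if $Z=X\Omega$ for some $\Omega\in\so(d)$.
\end{proposition}

\begin{proof}
Choose $K$ with $KX=I$. Multiplying the equation on the right by $K^\top$ gives $Z=X\Omega$ with $\Omega=-(KZ)^\top$. Then $KZ=\Omega$, so $\Omega=-\Omega^\top$. The converse follows by substitution.
\end{proof}

\subsection{Horizontal paths and holonomy}

\begin{definition}[Restricted Holonomy]
A path $X(t)$ is \textbf{horizontal} if $X(t)^\top\dot X(t)$ is symmetric. Let $\cU\subseteq\cB$ be open and let $X\in\pi^{-1}(\cU)$. We denote by $\Hol^0_X(\cU)$ the set of $Q\in O(d)$ for which some horizontal path from $X$ to $XQ$ projects to a contractible loop in $\cU$. The \textbf{restricted holonomy group} at $X$ is $\Hol^0_X(\cB)$.
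\end{definition}

This is the connection, and the group, considered in~\cite{dallariva}. We need three routine facts.
\begin{enumerate}
\item[(H1)] \emph{$\Hol^0_{XR}(\cU)=R^\top\Hol^0_X(\cU)R$ for $R\in O(d)$.} Multiplying a path on the right by $R$ preserves both its horizontality and its projection.
\item[(H2)] \emph{$\Hol^0_X(\cU)$ is closed under products.} Given paths from $X$ to $XQ_1$ and to $XQ_2$, follow the second, and then the first multiplied by $Q_2$. This ends at $XQ_1Q_2$.
\item[(H3)] \emph{$\Hol^0_X(\cU)\subseteq\SO(d)$.} A contractible loop lifts to a closed loop in the double cover $\cE/\SO(d)\to\cE/O(d)$, so $X$ and $XQ$ lie in the same $\SO(d)$-orbit.
\end{enumerate}

\section{Holonomy from Explicit Loops}\label{sec:holonomy}

\subsection{The construction}

Think of the nodes as unit masses. Their total angular momentum is $X^\top\dot X-\dot X^\top X$, so a horizontal motion is one with zero angular momentum. A satellite reorients itself under the same constraint by spinning a light wheel quickly, which makes its heavy body turn slowly the other way. After a whole number of turns of the wheel relative to the body, the satellite has its original shape and a new orientation. In the proof below, $a$ is the body and $b$ is the wheel.

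\begin{theorem}[Full Restricted Holonomy]\label{thm:holonomy}
For every $X\in\cE$ and every open neighborhood $\cU$ of $XX^\top$ in $\cB$,
\[
\Hol^0_X(\cU)=\SO(d).
\]
\end{theorem}

\begin{proof}
By (H1) and the singular value decomposition, we may assume that the columns of $X$ are orthogonal. Every element of $\SO(d)$ is a product of rotations in coordinate planes (use such rotations to bring its first column to $e_1$, and induct). By (H2) and (H3), it suffices to realize the rotation $R(\theta)$ through an angle $\theta\in(0,2\pi)$ in one coordinate plane $(\iota,\gamma)$.

Let $u,v$ be columns $\iota,\gamma$ of $X$, and put $z=u+\ii v$. For $\zeta\in\CC^n$, let $X[\zeta]$ be $X$ with these two columns replaced by $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$. Thus $X[z]=X$, and we orient the plane so that $X[e^{\ii\phi}\zeta]=X[\zeta]R(\phi)$.

\emph{The path.}
The complex span $W$ of $u$ and $v$ has dimension two, so it contains a vector $w$ with $z^*w=0$ and $\|w\|=\|z\|$. For a positive integer $m$, set
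\[
p=\frac{\theta}{2\pi m},\qquad b=pz+\sqrt{p(1-p)}\,w,\qquad a=z-b.
\]
Then $\|b\|^2=p\|z\|^2=z^*b$. Hence $a^*b=0$ and $\|a\|^2=(1-p)\|z\|^2$. Define
\begin{equation}\label{eq:path}
z(t)=e^{\ii pt}\bigl(a+e^{-\ii t}b\bigr),\qquad X(t)=X[z(t)],\qquad 0\le t\le2\pi m.
\end{equation}
This path runs from $X[z]=X$ to $X[e^{\ii\theta}z]=XR(\theta)$.

\emph{It is horizontal.}
Write $z(t)=u(t)+\ii v(t)$. Since $z(t)\in W$, the two moving columns stay in the real span of $u$ and $v$, which is orthogonal to all the fixed columns. The only off-diagonal entries of $X(t)^\top\dot X(t)$ that can be nonzero are therefore $u(t)^\top\dot v(t)$ and $v(t)^\top\dot u(t)$. They are equal, because $a^*b=0$ gives
\[
u(t)^\top\dot v(t)-v(t)^\top\dot u(t)
=\operatorname{Im}\bigl(z(t)^*\dot z(t)\bigr)
=p\|a\|^2-(1-p)\|b\|^2=0.
\]

\emph{Its projection is contractible in $\cU$.}
We have $X(t)=Y(t)R(pt)$, where $Y(t)=X[a+e^{-\ii t}b]$ is a closed curve based at $X$ with
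\[
\|Y(t)-X\|_F\le2\|b\|=2\sqrt p\,\|z\|.
\]
For $m$ large, $Y$ lies in a Euclidean ball about $X$ contained in the open set $\pi^{-1}(\cU)$, and it contracts to $X$ within that ball. Thus $X(t)\in\cE$ for all $t$, and $\pi(X(t))=\pi(Y(t))$ is a contractible loop in $\cU$.
\end{proof}

\begin{remark}
\textbf{Drift per cycle.}
The curve $Y$ is a circle of radius $r=\|b\|$, traversed $m$ times. Since the columns of $X$ are orthogonal, $\|z\|^2=\lambda_\iota+\lambda_\gamma$ is a sum of two nonzero eigenvalues of $XX^\top$. Each lap therefore turns the gauge by exactly
\[
2\pi p=\frac{2\pi r^2}{\lambda_\iota+\lambda_\gamma}.
\]
This recovers the spectral denominator that~\cite{dallariva} obtains from the Lyapunov equation.
\end{remark}

\subsection{Laplacian dynamics}

The Laplacian family is $\dot X=-LX$, with $L=\diag(P\one_n)-P$. The criteria in~\cite{dallariva} impose conditions on the projected commutators $X^\top[L(t_1),L(t_2)]X$ along a solution, and draw conclusions about the holonomy of the bundle. Those conclusions now hold with no condition.

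\begin{corollary}[Holonomy along Laplacian Trajectories]\label{cor:laplacian}
At every point of every Laplacian trajectory in $\cE$, the restricted holonomy group is $\SO(d)$. Each of its elements is realized by a contractible loop in any given neighborhood of the corresponding probability matrix.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:holonomy} at that point.
\end{proof}

\begin{remark}
\textbf{Scope of the corollary.}
Here, as in~\cite{dallariva}, the loops range over $\cB$ and are not orbits of the flow. Indeed, no Laplacian orbit closes up in $\cB$, since $\frac{d}{dt}\tr P=-\sum_{i,j}P_{ij}\|x_i-x_j\|^2<0$, where the $x_i$ are the rows of $X$.

The discussion of Conjecture~1 in~\cite{dallariva} proposes to show that the projected commutators span $\so(d)$ for generic trajectories. We neither use nor prove that statement. Spanning is not necessary for full holonomy, and it can fail for non-regular networks. For example, take a full-rank $X(0)$ with positive entries and unit row sums. It lies in $\cE$, and it is non-regular whenever its column sums are not all equal. Both $X(t)\one_d$ and $\one_n$ solve $\dot y=-L(t)y$ with the same initial value, so they coincide. Every projected commutator then annihilates $\one_d$.
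\end{remark}

\section{The Identifiability Principle}\label{sec:ident}

Theorem~\ref{thm:holonomy} says that the transported gauge depends on the path taken in $\cB$. Along a given path, however, symmetry of the generator leaves only a constant gauge free. The reason is that, for any $Y\in\RR^{n\times d}$, symmetric $M$ and skew-symmetric $\Omega$,
\begin{equation}\label{eq:orth}
\langle MY,Y\Omega\rangle=\tr\bigl((Y^\top MY)\,\Omega\bigr)=0,
\end{equation}
since the product of a symmetric and a skew-symmetric matrix has trace zero.

\begin{theorem}[Symmetric Dynamics Fix the Gauge]\label{thm:ident}
Let $X(t)\in\RR^{n\times d}$ and $S(t)\in O(d)$ be differentiable on an interval, with $\dot X=NX$ for a symmetric, possibly time-dependent, $N$. Put $\tilde X=XS$ and $\Omega=S^\top\dot S$. Then $\Omega\in\so(d)$,
\begin{equation}\label{eq:velocity}
\dot{\tilde X}=N\tilde X+\tilde X\Omega,
\end{equation}
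and at each time every symmetric $\tilde N$ satisfies
\begin{equation}\label{eq:residual}
\|\dot{\tilde X}-\tilde N\tilde X\|_F^2=\|(N-\tilde N)\tilde X\|_F^2+\|\tilde X\Omega\|_F^2 .
\end{equation}
If $\tilde X$ has rank $d$ throughout, then $\dot{\tilde X}=\tilde N(t)\tilde X$ for some symmetric $\tilde N(t)$ if and only if $\Omega\equiv0$, that is, if and only if $S$ is constant.
\end{theorem}

\begin{proof}
Differentiating $S^\top S=I$ shows that $\Omega$ is skew-symmetric. Since $\dot S=S\Omega$, the product rule gives~\eqref{eq:velocity}, and then~\eqref{eq:orth} with $M=N-\tilde N$ gives~\eqref{eq:residual}. If the left side of~\eqref{eq:residual} vanishes, then $\tilde X\Omega=0$, so $\Omega=0$ by full rank. Conversely, if $\Omega\equiv0$, take $\tilde N=N$.
\end{proof}

\begin{remark}
\textbf{Least squares in a moving gauge.}
The first term on the right of~\eqref{eq:residual} equals $\|(N-\tilde N)X\|_F^2$ and does not involve $S$. The second does not involve $\tilde N$. For noiseless data in continuous time, a least-squares fit over any family of symmetric generators $\tilde N(t,P)$ therefore has the same minimizers in every differentiable gauge.
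\end{remark}

\section{Discussion and conclusion}\label{sec:discussion}

Proofs through Ambrose--Singer or Chow--Rashevskii verify an infinitesimal condition and leave the production of loops to a general theorem. Formula~\eqref{eq:path} produces the loops directly, and the proof needs only the singular value decomposition, the generation of $\SO(d)$ by coordinate rotations, and homotopy lifting for the easy inclusion (H3). The construction of~\cite{ag25} is also explicit, but its rotation angle arises from a product of expressions involving matrix square roots. In~\eqref{eq:path} the angle is a parameter and the base point is arbitrary. For identifiability, the identity~\eqref{eq:orth} removes the need to invert the Lyapunov operator of $X^\top X$.

The loops also clarify what the holonomy group measures. It is the same at every configuration, so it cannot by itself distinguish one family of dynamics from another. A finer comparison would have to measure the drift accumulated along the paths that a given family actually follows. That question, and the recovery of the gauge from finitely many noisy graphs, lie outside the results proved here.

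\end{document}
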